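# A Short Regret Proof for Coordinated Exploration in Multi-Agent Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a simpler proof of the theorem of Chakraborty, Chua, Das, and Juba that a centrally coordinated team, using multiplicative weights on a Gaussian bandit, has vanishing regret with high probability. We measure every reward against that of the best arm in hindsight and follow the weight of this one arm. The analysis of the algorithm then becomes a single chain of three inequalities. The standard proofs end with a further stage that estimates the logarithm of the update parameter, but this logarithm never appears in ours. The resulting bound is smaller than the original one and holds for every time-horizon.

**Keywords:** multi-agent systems, online learning, multiplicative weights, regret bounds

## 1 Introduction

Agents that learn about a common environment can do better by pooling their observations. To judge how much a team loses when communication is expensive, one needs to know what it could achieve if communication were free. Chakraborty et al. [3] supply such a benchmark for a multi-armed bandit (MAB) with Gaussian rewards: a central *public agent* sees all rewards and divides the team among the arms by a multiplicative weights update (MWU) rule. Their main theorem is a high-probability regret bound for this strategy, proved over several pages by adapting an analysis of Freund and Schapire [6].

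Much of that length can be saved by first restricting to the event that no reward is extreme and then running a textbook analysis of MWU. We therefore take this shorter route as the one to improve on. Its analysis of the algorithm has three stages: bounding one update, telescoping over epochs, and converting the result into a regret bound. The last stage is needed because telescoping produces the factor $\ln(1/\beta)$, where $\beta$ is the update parameter, and this factor has to be estimated.

We remove the last stage without adding to the other two. The factor $\ln(1/\beta)$ enters as the coefficient of the best arm's total reward. If rewards are measured relative to that arm, its total is zero and the factor disappears. The only analytic facts still needed for the algorithm are that an exponential lies below its chord and that $u\ge 1+\ln u$.

Section 2 fixes the model, Section 3 states the theorem, and Section 4 compares our argument with the earlier ones. The complete proof, which uses no cited result, is in the appendix.

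### 1.1 Related Work

The MWU rule is the Hedge algorithm of Freund and Schapire [5, 6], which builds on the work of Littlestone and Warmuth [12]. The shortest earlier route to the theorem that we know combines the union bound of [3] with the reward-based analysis of Hedge by Auer et al. [1]. This is the closest work to ours. It yields the same numerical bound, so our contribution is the proof and not the rate. Other standard analyses use Hoeffding's lemma [2, Theorem 2.2], a quadratic bound on the exponential [8, Theorem 1.5], or a comparison with a strategy that sees one epoch ahead [10]; see Hartline [7] for a recent account of the last approach.

Our individual ingredients are all known. The invariance of Hedge under translation of each epoch's rewards is used, for example, by de Rooij et al. [4], and losses relative to a best action are standard in the study of fast rates [11]. The chord bound goes back to Hoeffding [9], and Schapire and Singer [13] use it on $[-1,1]$ to analyze boosting. The quantity we telescope is the relative entropy of [6] in the special case of a point mass. The union bound and the Gaussian tail estimate are the same as in [3]. What we have not seen elsewhere is the observation that centering at the best arm, combined with the chord, makes the conversion stage unnecessary.

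## 2 Formal Problem Description

There are $n\ge2$ arms and $T\ge1$ epochs. In epoch $t$, arm $i$ yields a reward $r_{i,t}\sim\mathcal N(\mu_i,\sigma^2)$, independently of all other rewards. The standard deviation $\sigma>0$ is known, and the unknown means lie in a known interval $[\mu_{\min},\mu_{\max}]$ of length $R_\mu>0$.

The public agent sends a fraction $P_{i,t}$ of the team to arm $i$ and then observes all $n$ rewards. Its per-agent, time-averaged regret is

$$
R_{\mathrm{central}}(T)=\max_{Q}\frac1T\sum_{t=1}^T\sum_{i=1}^n Q_i\,r_{i,t}-\frac1T\sum_{t=1}^T\sum_{i=1}^n P_{i,t}\,r_{i,t},
$$

where $Q$ ranges over probability distributions on the arms. This is the definition in the appendix of [3], written with rewards in place of losses. By linearity, the maximum is attained at a single arm.

## 3 Regret of the Centralized Multi-Agent MAB

The strategy of [3] starts from $P_{i,1}=1/n$ and sets

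$$
P_{i,t+1}=\frac{P_{i,t}\,\beta^{-(r_{i,t}+\lambda)/\kappa}}{\sum_{j=1}^n P_{j,t}\,\beta^{-(r_{j,t}+\lambda)/\kappa}}. \tag{1}
$$

Let $\Phi$ be the standard normal distribution function. Given $\delta\in(0,1)$, define the positive numbers

$$
\varepsilon=\sqrt{\frac{2\ln n}{T}},\qquad z=-\Phi^{-1}\!\left(\frac{\delta}{2nT}\right).
$$

In this notation, the parameters chosen in [3] are

$$
\beta=\frac1{1+\varepsilon},\qquad \lambda=-\sigma z-\mu_{\max},\qquad \kappa=R_\mu+2\sigma z. \tag{2}
$$

**Theorem 1.** *For every $n\ge2$, $T\ge1$, and $\delta\in(0,1)$, the strategy (1) with parameters (2) satisfies, with probability at least $1-\delta$,*

$$
R_{\mathrm{central}}(T)\;\le\;\kappa\sqrt{\frac{2\ln n}{T}}\;\le\;4\,(R_\mu+\sigma)\sqrt{\frac{\ln(nT/\delta)\,\ln n}{T}}. \tag{3}
$$

For fixed $\delta$, this is the bound $O\big((R_\mu+\sigma)\sqrt{\ln(nT)\ln(n)/T}\big)$ of [3, Theorem 1]. It also implies both explicit inequalities derived in the proof there. Their counterpart of the first bound in (3) has an additional term $\kappa\ln(n)/T$. Their counterpart of the second has the constant $4+2\sqrt2$ in place of $4$ and assumes $T\ge\max(2,\ln n)$.

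*Proof sketch.* With probability at least $1-\delta$, no two rewards differ by more than $\kappa$. Let $k$ be the best arm in hindsight, and consider the average over epochs of the ratio $P_{k,t}/P_{k,t+1}$. Since this arm's weight starts at $1/n$ and never exceeds $1$, the average is at least $1-\ln(n)/T$. By (1), it is at most $c(R_{\mathrm{central}}(T)/\kappa)$, where $c$ is the line that agrees with $\beta^y$ at $y=\pm1$. This line is decreasing and takes the value $1-\ln(n)/T$ exactly at $\varepsilon$, so $R_{\mathrm{central}}(T)\le\kappa\varepsilon$. A Gaussian tail estimate bounds $\kappa$. $\square$

## 4 Comparison With Earlier Proofs

All the routes below share with ours the union bound and the estimate of $\kappa$, so we compare only their analyses of the algorithm.

**The shortest earlier route.** Following [1], shift and rescale the rewards to numbers $x_{i,t}\in[0,1]$. Let $G$ be the best arm's total and $A$ the team's per-agent total. One introduces the potential $W_t=\sum_i(1+\varepsilon)^{\sum_{s<t}x_{i,s}}$ and bounds its growth using the chord inequality $(1+\varepsilon)^x\le1+\varepsilon x$ and the inequality $u\ge1+\ln u$. Bounding $W_{T+1}$ below by its largest term then gives

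$$
G\ln(1+\varepsilon)\le\varepsilon A+\ln n. \tag{4}
$$

At this point, the argument has used a counterpart of every inequality in our analysis. However, (4) is not yet a regret bound, because $G$ and $A$ have different coefficients. One still needs the second-order estimate $\ln(1+\varepsilon)\ge\varepsilon-\varepsilon^2/2$ to match them, and then the bound $G\le T$ to absorb the error. Our proof omits both steps and reaches the same conclusion.

**The original proof.** The same mismatch occurs in [3] and [6]. There it is repaired by proving $\ln(1/\beta)\le(1-\beta^2)/(2\beta)$ and bounding the comparator's total loss.

**Other standard routes.** Hoeffding's lemma, the quadratic bound, and the one-epoch-ahead comparison each lead to an inequality of the form

$$
G-A\le\frac{\ln n}{\eta}+O(\eta T),\qquad \eta=\ln(1/\beta).
$$

The first two rest on a second-order estimate of an exponential or of its logarithmic average. The third represents MWU as following a perturbed or regularized leader and proves separate leader and stability bounds. For the parameters (2), all three must then also estimate $\eta$ in terms of $\varepsilon$. Hoeffding's lemma does repay the extra work with a better constant for large $T$.

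## 5 Conclusion

We proved the regret theorem of Chakraborty et al. for their algorithm and parameters, with a smaller constant and no restriction on the horizon. The saving over their proof is several pages. The saving over the best textbook argument is necessarily smaller, since that argument is already short: we drop one of its three stages, and with it the only second-order estimate in the analysis of the algorithm. Whether a similar argument can handle the decentralized strategy of [3], in which agents hold different weights, is a question for future work.

## References

1. Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R.E.: Gambling in a rigged casino: The adversarial multi-armed bandit problem. In: Proc. FOCS, pp. 322–331 (1995)
2. Cesa-Bianchi, N., Lugosi, G.: Prediction, Learning, and Games. Cambridge University Press (2006)
3. Chakraborty, M., Chua, K.Y.P., Das, S., Juba, B.: Coordinated versus decentralized exploration in multi-agent multi-armed bandits. In: Proc. IJCAI, pp. 164–170 (2017). We refer to the version whose appendix contains the proof of Theorem 1.
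4. de Rooij, S., van Erven, T., Grünwald, P.D., Koolen, W.M.: Follow the leader if you can, hedge if you must. Journal of Machine Learning Research 15, 1281–1316 (2014)
5. Freund, Y., Schapire, R.E.: A decision-theoretic generalization of on-line learning and an application to boosting. Journal of Computer and System Sciences 55(1), 119–139 (1997)
6. Freund, Y., Schapire, R.E.: Adaptive game playing using multiplicative weights. Games and Economic Behavior 29, 79–103 (1999)
7. Hartline, J.: The economics of no-regret learning algorithms. arXiv:2601.22079 (2026)
8. Hazan, E.: Introduction to online convex optimization. arXiv:1909.05207 (2019)
9. Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58, 13–30 (1963)
10. Kalai, A., Vempala, S.: Efficient algorithms for online decision problems. Journal of Computer and System Sciences 71(3), 291–307 (2005)
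11. Koolen, W.M., Grünwald, P., van Erven, T.: Combining adversarial guarantees and stochastic fast rates in online learning. arXiv:1605.06439 (2016)
12. Littlestone, N., Warmuth, M.K.: The weighted majority algorithm. Information and Computation 108(2), 212–261 (1994)
13. Schapire, R.E., Singer, Y.: Improved boosting algorithms using confidence-rated predictions. Machine Learning 37(3), 297–336 (1999)

## Appendix: Proof of Theorem 1

**Proof.** Each of the $nT$ rewards is farther than $\sigma z$ from its mean with probability $2\Phi(-z)=\delta/(nT)$. Hence, with probability at least $1-\delta$, all of them lie in $[\mu_{\min}-\sigma z,\ \mu_{\max}+\sigma z]$, an interval of length $\kappa$. Fix any such outcome; the rest of the argument is deterministic.

Let $k$ be an arm with the largest total reward. Put $y_{i,t}=(r_{k,t}-r_{i,t})/\kappa\in[-1,1]$ and $\rho=R_{\mathrm{central}}(T)/\kappa$. The definition of regret and the update rule (1) for arm $k$ read

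$$
\rho=\frac1T\sum_{t=1}^T\sum_{i=1}^nP_{i,t}\,y_{i,t},
\qquad
\frac{P_{k,t}}{P_{k,t+1}}=\sum_{i=1}^nP_{i,t}\,\beta^{\,y_{i,t}}. \tag{5}
$$

The affine function

$$
c(y)=\frac{1+y}{2}\,\beta+\frac{1-y}{2}\,\beta^{-1}
$$

is strictly decreasing on $\mathbb R$, and $c(y)\ge\beta^y$ on $[-1,1]$ by convexity. Since $\beta^{-1}=1+\varepsilon$, we have $c(\varepsilon)=\frac12+\frac{1-\varepsilon^2}{2}=1-\frac{\ln n}{T}$. Therefore,

$$
c(\rho)\;\ge\;\frac1T\sum_{t=1}^T\frac{P_{k,t}}{P_{k,t+1}}
\;\ge\;1+\frac1T\ln\frac{P_{k,1}}{P_{k,T+1}}
\;\ge\;1-\frac{\ln n}{T}\;=\;c(\varepsilon). \tag{6}
$$

The first inequality averages $c(y_{i,t})\ge\beta^{y_{i,t}}$ with the weights $P_{i,t}/T$ and uses (5). The second applies $u\ge1+\ln u$ to each ratio. The third uses $P_{k,1}=1/n$ and $P_{k,T+1}\le1$. Thus $\rho\le\varepsilon$, which is the first bound in (3).

Finally, $\sqrt{2\ln(nT/\delta)}$ is at least $1$ because $n\ge2$, and at least $z$ by Lemma 1 below. So $\kappa\le2(R_\mu+\sigma)\sqrt{2\ln(nT/\delta)}$, which gives the second bound. $\square$

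**Lemma 1.** $z\le\sqrt{2\ln(nT/\delta)}$.

**Proof.** Since $(z+s)^2\ge z^2+s^2$ for $s\ge0$,

$$
\frac{\delta}{nT}=2\Phi(-z)=\sqrt{\frac2\pi}\int_0^\infty e^{-(z+s)^2/2}\,ds\le e^{-z^2/2}\sqrt{\frac2\pi}\int_0^\infty e^{-s^2/2}\,ds=e^{-z^2/2}.
$$

Taking logarithms gives the claim. $\square$
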